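# The Sharp Iteration Complexity of Deterministic Wolfe Line Search Methods on Smooth Quasar-Convex Functions and a Three-Term Method That Attains It

Claude

*Autonomous unpublished manuscript*

Convergence theorems for conjugate gradient methods usually assume nothing about the step size except the Wolfe conditions, with constants $0<\rho<\sigma<1$. This paper determines the best rate that such a theorem can give for $\gamma$-quasar-convex functions with an $L$-Lipschitz gradient whose initial level set lies within distance $R$ of the minimizer. For deterministic methods, unrestricted dimension, and all sufficiently large $N$, the optimal worst-case error after $N$ iterations is

$$\frac{LR^2\ln N}{\gamma^2\rho(1-\sigma)\ln(1/\sigma)\,N^2},$$

up to absolute constants. The upper bound is attained by a restarted three-term method that uses $L$, $R$, and $\gamma$ and satisfies $g_k^Td_k=-\|g_k\|^2$ for all step sizes. The lower bound holds even with strong Wolfe steps, unlimited memory, and access to all derivatives at the iterates. On this class, therefore, three terms are as good as any number of terms. The logarithm is caused by the inexact line search and disappears under exact minimization. The functions used in the lower bound need not be convex.

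## 1. Introduction

Conjugate gradient (CG) methods store only a few vectors, which makes them attractive for large instances of the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1}$$

where $f$ has a continuous gradient $g$. We write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$, and $y_k=g_{k+1}-g_k$. The iterates are

$$x_{k+1}=x_k+\alpha_kd_k,\quad k=0,1,\ldots, \tag{2}$$

where $g_k^Td_k<0$. The step size $\alpha_k>0$ is normally required to satisfy the Wolfe conditions [1],

$$f_{k+1}\le f_k+\rho\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{3}$$

with $0<\rho<\sigma<1$, or the strong Wolfe conditions,

$$f_{k+1}\le f_k+\rho\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|. \tag{4}$$

The Hestenes–Stiefel (HS) direction [2] has two terms. Zhang et al. [3] added a third term so that

$$g_k^Td_k=-\|g_k\|^2 \tag{5}$$

holds for all step sizes. Baluch et al. [4] changed the denominator of that method, studied it under (3), and compared it numerically with the two-term method of Dai and Wen [5] in order to measure the benefit of the third term. Their comparison leads to a more basic question. If all that is known about the steps is (3), how fast can a method be guaranteed to converge, and are three terms enough to reach that rate?

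Some structure must be imposed on $f$, since otherwise $f_k$ need not approach the minimum value $f^*$. Even stationarity can fail for the HS method, as shown by Powell [6] and, for arbitrary Wolfe constants with unbounded level sets, by Diao [7]. We assume that, for a minimizer $x^*$ and some $0<\gamma\le1$,

$$g(x)^T(x-x^*)\ge\gamma\,(f(x)-f^*)\quad\text{for all }x. \tag{6}$$

This property is called weak quasi-convexity or $\gamma$-quasar-convexity [8, 9]. The case $\gamma=1$ is star-convexity [10], which includes convexity.

The closest earlier results concern methods that control their own steps. Guminov et al. [11] obtained the rate $O(N^{-2})$ under (6) by exact minimization over small subspaces, and Nesterov et al. [12] obtained acceleration with exact one-dimensional searches. Hinder et al. [9] used a specially designed binary search to reach accuracy $\epsilon$ in $O(\gamma^{-1}\epsilon^{-1/2}\ln(\gamma^{-1}\epsilon^{-1}))$ evaluations, for fixed $L$ and $R$. They also proved the lower bound $\Omega(\gamma^{-1}\epsilon^{-1/2})$ for deterministic first-order methods, extending that of Nemirovski and Yudin [13]. For convex functions, limitations of classical CG methods are studied in [13–15], and Karimi and Vavasis [16] combine CG with accelerated gradient steps. These results do not determine what can be guaranteed for every step satisfying (3).

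In this paper, that question is answered for functions satisfying (6) whose gradient is $L$-Lipschitz and whose initial level set lies within distance $R$ of $x^*$. Put

$$\lambda=\ln\frac1\sigma,\qquad \Phi_N=\frac{LR^2\ln N}{\gamma^2\rho(1-\sigma)\lambda N^2}. \tag{7}$$

There are absolute constants $c,C>0$ such that the following hold once $N$ exceeds a threshold depending only on $\rho,\sigma,\gamma$.

(i) A three-term method that uses $L,R,\gamma$ and satisfies (5) gives $f_N-f^*\le C\Phi_N$ for all steps satisfying (3).

(ii) For every deterministic rule that computes descent directions from local information at the iterates, and every $n\ge2N+3$, there are a function in the class and steps satisfying (4) for which $f_N-f^*\ge c\Phi_N$.

Statement (ii) exceeds the classical lower bound by an unbounded factor. Together, the two statements identify the dependence on both Wolfe constants.

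Section 2 derives the method, which is stated as Algorithm T. Section 3.1 proves its descent and convergence properties, Section 3.2 proves the lower bound, and Section 3.3 discusses the consequences. Section 4 gives the conclusion.

## 2. Motivation and Formulas

The directions in [3, 4] have the form

$$d_k=-\tau_kg_k+\beta_kd_{k-1}-\theta_ky_{k-1}, \tag{8}$$

with $\tau_k=1$, and the third term is used to enforce (5). We enforce (5) by scaling the whole direction. The third term is then free to carry an auxiliary point $z$ from one iteration to the next.

The method alternates between moving toward $z$ and moving roughly along $-g_k$, as in [12]. The point $z$ is updated by projections in the manner of Polyak [17], which we call *cuts*.

The new issue is how often to alternate. A cut is made when the slope toward $z$ is small, and a Wolfe step is only guaranteed to multiply that slope by at most $\sigma$. Consecutive cuts may therefore be about $1/(1-\sigma)$ steps apart. A gradient step can make the slope toward $z$ large again, after which about $(\ln N)/\lambda$ steps may be needed to reduce it. For this reason, we make logarithmically many cuts between two groups of gradient steps.

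The method runs in stages $p=1,2,\ldots$. Stage $p$ uses the parameters

$$K=2^p,\qquad \delta=\frac{LR^2}{K},\qquad \varepsilon=\frac{\gamma\delta}{2}, \tag{9}$$

$$m=\left\lceil\frac3{1-\sigma}\right\rceil,\qquad T=m+\left\lceil\frac{\ln(12\sqrt K/\gamma)}{\lambda}\right\rceil, \tag{10}$$

$$J=\left\lceil\frac Tm\right\rceil,\quad W=\frac1\gamma\sqrt{\frac{mTK}{\rho}},\quad \Gamma=\frac{\varepsilon}{R}\sqrt{\frac Wm},\quad n_p=\left\lfloor76W+\frac{5T}{\rho\gamma}\right\rfloor+1. \tag{11}$$

**Algorithm T.**

*Step 0.* Choose $x_0$, $L>0$, $R>0$, $0<\gamma\le1$, and $0<\rho<\sigma<1$. Set $k=0$ and $p=1$.

*Step 1.* Begin stage $p$. Compute (9)–(11), and set $z=x_k$ and $i=j=0$.

*Step 2.* If $g_k=0$, stop. Set $c_k=0$. If $j=0$ and $g_k^T(x_k-z)\le\varepsilon/2$, make a cut:

$$c_k=\frac{\varepsilon-g_k^T(x_k-z)}{\|g_k\|^2},\qquad z\leftarrow z-c_kg_k. \tag{12}$$

If a cut was made and $\|g_k\|\ge\Gamma$, increase $i$ by one. If now $i=J$, set $i=0$ and $j=m$.

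*Step 3.* If $j=0$, set $b_k=0$ (an *aiming step*). Otherwise, set $b_k=(2\|z-x_k\|+R)/\|g_k\|$ and decrease $j$ by one (a *gradient step*). Compute

$$w_k=z-x_k-b_kg_k,\qquad \omega_k=\frac{\|g_k\|^2}{-g_k^Tw_k},\qquad d_k=\omega_kw_k. \tag{13}$$

*Step 4.* Take any $\alpha_k>0$ satisfying (3), compute $x_{k+1}$ from (2), and increase $k$ by one.

*Step 5.* If the stage has lasted $n_p$ iterations, increase $p$ by one and go to Step 1. Otherwise, go to Step 2.

The gradient steps occur in groups of $m$, which we call *phases*. If the algorithm stops, all later iterates are taken to equal the last one.

## 3. Results and Discussion

We first analyze Algorithm T and then show that no deterministic direction rule has a better worst-case order.

### 3.1. Global Convergence Properties

*Assumptions*

(A1) The function $f$ has a global minimizer $x^*$, and $\|x-x^*\|\le R$ whenever $f(x)\le f(x_0)$.

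(A2) $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

(A3) Inequality (6) holds for this $x^*$.

We begin with two properties that need neither these assumptions nor (3). In an aiming step, Step 2 ensures that $-g_k^Tw_k>\varepsilon/2$. In a gradient step,

$$-g_k^Tw_k\ge(\|z-x_k\|+R)\|g_k\|,\qquad \|w_k\|\le3\|z-x_k\|+R,$$

and hence

$$-g_k^Tw_k\ge\tfrac13\|g_k\|\|w_k\|>0. \tag{14}$$

Thus $\omega_k>0$, and the sufficient descent condition (5) holds at every iteration.

Next, put $t_k=\alpha_k\omega_k$, so that $s_k=t_kw_k$. At the beginning of a stage, $d_k=-g_k$. At any other iteration, (12) and (13) give

$$w_k=(1-t_{k-1})w_{k-1}+b_{k-1}g_{k-1}-(b_k+c_k)g_k.$$

Therefore $d_k$ has the three-term form (8), with

$$\tau_k=\omega_k(b_k+c_k-b_{k-1}),\qquad \beta_k=\frac{\omega_k(1-t_{k-1})}{\omega_{k-1}},\qquad \theta_k=\omega_kb_{k-1}. \tag{15}$$

**Theorem 1.** *Under Assumptions (A1) and (A2), Algorithm T either stops at a stationary point or satisfies $\liminf_{k\to\infty}\|g_k\|=0$.*

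*Proof.* This is the argument of Zoutendijk [18]. The second inequality in (3) and (A2) give

$$L\|s_k\|^2\ge y_k^Ts_k\ge(1-\sigma)|g_k^Ts_k|. \tag{16}$$

When $d_k=-g_k$, it follows that $f_k-f_{k+1}\ge\rho(1-\sigma)\|g_k\|^2/L$. This happens at the beginning of every stage. Since $(f_k)$ is decreasing and bounded below, the gradients at these iterations tend to zero. □

**Lemma 2.** *Under Assumption (A2), every completed phase decreases $f$ by at least $\rho\Gamma^2/(12L)$.*

*Proof.* By (3), (14), and (16), a gradient step satisfies

$$\|s_k\|\ge\frac{(1-\sigma)\|g_k\|}{3L},\qquad f_k-f_{k+1}\ge\frac\rho3\|g_k\|\|s_k\|. \tag{17}$$

The gradient norm is at least $\Gamma$ when the phase begins. As long as the path traveled in the phase is shorter than $\Gamma/(2L)$, we have $\|g_k\|\ge\Gamma/2$, and the next step has length at least $(1-\sigma)\Gamma/(6L)$. The path length therefore reaches $\Gamma/(2L)$ within $m$ steps. Summing the second inequality in (17) up to that moment gives a decrease of at least $(\rho/3)(\Gamma/2)(\Gamma/(2L))$. The remaining steps do not increase $f$. □

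**Lemma 3.** *Let Assumptions (A1)–(A3) hold. If $f-f^*\le\delta$ at the beginning of a stage, then $f-f^*\le\delta/2$ at its end.*

*Proof.* Suppose otherwise. Then $f_k-f^*>\delta/2$ throughout the stage, and the total decrease is less than $\delta/2$. By (6), the algorithm does not stop. We show that the stage has fewer than $n_p$ iterations.

*Part 1: cuts and phases.* By (6), the half-space $\{u:g_k^T(x_k-u)\ge\varepsilon\}$ contains $x^*$. A cut projects $z$ onto this half-space, so it decreases $\|z-x^*\|^2$ by at least

$$c_k^2\|g_k\|^2\ge\frac{\varepsilon^2}{4\|g_k\|^2}.$$

Consequently, $\|z-x^*\|\le R$ throughout the stage. Moreover, the number of cuts with $\|g_k\|<\Gamma$ is at most $4R^2\Gamma^2/\varepsilon^2=4W/m$.

Let $P$ be the number of completed phases. By Lemma 2 and (9)–(11),

$$P\le\frac{6L\delta}{\rho\Gamma^2}=\frac{24mK}{\rho\gamma^2W}=\frac{24W}{T}. \tag{18}$$

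There are at most $J(P+1)$ cuts with $\|g_k\|\ge\Gamma$ and at most $m(P+1)$ gradient steps.

*Part 2: aiming steps.* For an aiming step, let $E_k=-g_k^Tw_k$. Assumption (A2) gives $\|g_k\|^2\le2L(f_k-f^*)\le2L\delta$, and $\|w_k\|\le2R$. Hence

$$\frac\varepsilon2<E_k\le2R\sqrt{2L\delta}\le\frac{12\sqrt K}{\gamma}\cdot\frac\varepsilon2. \tag{19}$$

If $t_k\ge1$, then $f_k-f_{k+1}\ge\rho t_kE_k>\rho\gamma\delta/4$. There are thus at most $2/(\rho\gamma)$ such steps. If $t_k<1$, the second inequality in (3) gives

$$g_{k+1}^T(x_{k+1}-z)=-(1-t_k)g_{k+1}^Tw_k\le\sigma E_k. \tag{20}$$

Divide the aiming steps into runs. A new run begins at an aiming step in each of the following cases:

(a) a cut is made at that iteration;

(b) the preceding step completed a phase;

(c) the preceding step was an aiming step with $t_k\ge1$.

A cut is made at the first iteration of the stage, so every aiming step belongs to a run. Within a run, $E_{k+1}\le\sigma E_k$ by (20). A run of type (a) starts with $E_k=\varepsilon$, and it has at most $m$ steps because $\sigma^m\le1/2$. Any other run has at most $T-m$ steps by (10) and (19).

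Using $mJ\le2T$ and (18), we bound the number of iterations in the stage by

$$\begin{aligned}
&m(P+1)+m\left(\frac{4W}{m}+J(P+1)\right)+(T-m)\left(P+\frac2{\rho\gamma}\right)\\
&\qquad\le4W+3T(P+1)+\frac{2T}{\rho\gamma}\le76W+\frac{5T}{\rho\gamma}<n_p.
\end{aligned} \tag{21}$$

This is a contradiction. □

**Theorem 4.** *There is an absolute constant $C$ such that, under Assumptions (A1)–(A3), Algorithm T satisfies*

$$f_N-f^*\le C\Phi_N \tag{22}$$

*for all steps satisfying (3) and all $N\ge N_0(\rho,\sigma,\gamma)$.*

*Proof.* Initially, $f_0-f^*\le LR^2/2$. Choose $p$ so that

$$n_1+\cdots+n_{p-1}\le N<n_1+\cdots+n_p.$$

Lemma 3 gives $f_N-f^*\le LR^22^{-p}$. The numbers $n_1,n_2,\ldots$ depend only on $\rho,\sigma,\gamma$, so $p$ is large when $N_0$ is large.

Let $T$ and $W$ be the values for stage $p$. Since $T$ does not decrease from stage to stage, summing a geometric series gives

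$$N\le260W+\frac{6pT}{\rho\gamma}\le261W$$

for large $p$. Thus $2^{-p}\le261^2mT/(\gamma^2\rho N^2)$. Also, $N\ge n_{p-1}\ge2^{p/2}$, so $T\le2(\ln N)/\lambda$ for large $N$. Since $m\le4/(1-\sigma)$, we obtain (22). □

### 3.2. A Lower Bound for All Direction Rules

**Definition 5.** A *direction rule* is a deterministic map that, whenever $g_k\ne0$, assigns a vector $d_k$ with $g_k^Td_k<0$ to the points $x_0,\ldots,x_k$ and the germs of $f$ at those points. In other words, two functions that agree near each of these points receive the same direction. The rule may depend on $L,R,\gamma,\rho,\sigma$, and $N$.

This definition covers descent CG methods with any number of terms, including those of [3–5]. It also covers quasi-Newton methods and safeguarded Newton methods.

We use a resisting oracle, as in [13]. The iterates, gradients, and values are prescribed first, and the function is built afterwards, as in [6, 7]. The first lemma prevents the rule from returning close to earlier iterates, at a small cost in path length.

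**Lemma 6.** *Consider a path $x_0,\ldots,x_N$ built one step at a time. At each step, an opponent chooses a unit direction and declares the step either short or free, with no two consecutive short steps. Short steps have length one. Positive lengths for the free steps can be chosen, without knowledge of later directions, so that for all $i<j$,*

$$\|x_i-x_j\|\ge1,\qquad \sum_{k=i}^{j-1}\|s_k\|\le C_1\|x_i-x_j\|,\qquad \sum_{k<N}\|s_k\|\le C_1N^{5/4}, \tag{23}$$

*where $C_1=243\cdot244$.*

*Proof.* Put $r_\nu=243^\nu$. Let $p_0=x_0$, and let $p_a$ be the endpoint of the $a$th free step. The level-0 block with index $a$ consists of $p_a$ and, if a short step follows it, the endpoint of that step. A level-$\nu$ block is the union of the level-0 blocks with indices in an interval $[b\,81^\nu,(b+1)81^\nu)$, where $b$ is a nonnegative integer. The first point of a block is its *head*. We maintain the property that every level-$\nu$ block lies within distance $r_\nu$ of its head.

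To choose $p_a$, let $\nu$ be the largest integer such that $81^\nu$ divides $a$. Then $p_a$ will be the head of a level-$\nu$ block that is not the first in its level-$(\nu+1)$ block. Take the open balls of radius $3r_\nu$ about the heads of the earlier level-$\nu$ blocks in that larger block. The current point lies in one of these balls. Let $p_a$ be the first point on the prescribed ray outside their union. Its distance from each of those heads is at least $3r_\nu$, with equality for one of them.

The property is preserved, by induction on the level. It is clear at level 0. In a level-$(\nu+1)$ block, all level-$\nu$ heads lie within $80\cdot3r_\nu$ of the first head, so all points lie within $241r_\nu\le r_{\nu+1}$ of it.

A free step chosen at level $\mu$ stays in a level-$(\mu+1)$ block and has length at most $2r_{\mu+1}$. The length of the path inside a level-$(\nu+1)$ block is therefore at most

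$$81^{\nu+1}+\sum_{\mu=0}^{\nu}81^{\nu+1-\mu}\,2r_{\mu+1}\le244r_{\nu+1}=C_1r_\nu. \tag{24}$$

Two points in the same level-0 block are joined by one step of length one. Any other two points lie, for some $\nu$, in different level-$\nu$ blocks of the same level-$(\nu+1)$ block. Their distance is at least $3r_\nu-2r_\nu=r_\nu$. Together with (24), this proves the first two inequalities in (23).

Finally, choose $\nu$ with $81^\nu\le N<81^{\nu+1}$. The whole path lies in one level-$(\nu+1)$ block, and $r_\nu\le N^{5/4}$. □

**Lemma 7** (see [19, 20]). *Let $Z$ be a subset of a Euclidean space $V$, and let $a:Z\to\mathbb R$, $G:Z\to V$, and $M'>0$ satisfy*

$$a(y)\le a(x)+\tfrac12(G(x)+G(y))^T(y-x)+\frac{M'}4\|x-y\|^2-\frac{\|G(x)-G(y)\|^2}{4M'}$$

*for all $x,y\in Z$. Then there is a function $h:V\to\mathbb R$ with an $M'$-Lipschitz gradient such that $h=a$ and $\nabla h=G$ on $Z$.*

The next lemma produces a quasar-convex interpolant. It relies on the fact, emphasized by Lee and Valiant [21] for star-convex functions, that (6) constrains each ray from $x^*$ separately.

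**Lemma 8.** *There are absolute constants $C_2\ge2$ and $C_3>0$ with the following property. Let $e_0$ be a unit vector, $V=e_0^\perp$, and $D\ge1$. Let $x_i,g_i\in V$ and $f_i\in[-D,0]$, for $0\le i\le N$, satisfy $f_0=0$ and*

$$\|g_i\|\le1,\qquad \|x_i-x_j\|\ge1,\qquad |f_i-f_j|\le C_1\|x_i-x_j\|\quad(i\ne j). \tag{25}$$

*Suppose that $x^*\in\mathbb R^n$ and $H\ge\sqrt{2C_2D}$ satisfy, for every $i$,*

$$e_0^Tx^*=-H,\qquad \|x_i-x^*\|\le2H,\qquad g_i^T(x_i-x^*)\ge2\gamma C_2D. \tag{26}$$

*Then there is a function $f$ satisfying (A1)–(A3) with $L=C_3$, $R=4H$, and $f^*=-C_2D$, such that $f(x)=f_i+g_i^T(x-x_i)$ near each $x_i$.*

*Proof.* Put $M=C_1+2$ and $C_2=4M+2$. In this proof, all constants implied by $O(\cdot)$ are absolute.

*Part 1: extension to $V$.* Prescribe the value $f_i$ and the gradient $g_i$ at $x_i$. Prescribe value and gradient zero at every point of $V$ whose distance from all the $x_i$ is at least $\sqrt D$. By (25), any two prescribed points satisfy

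$$|a(y)-a(x)|+\tfrac12\|G(x)+G(y)\|\|x-y\|\le M\|x-y\|^2,\qquad \|G(x)-G(y)\|\le M\|x-y\|.$$

Lemma 7 therefore applies with $M'=5M$. Every remaining point of $V$ is within $\sqrt D$ of some $x_i$, so the extension $h$ satisfies

$$|h|\le4MD,\qquad \|\nabla h\|\le6M\sqrt D. \tag{27}$$

*Part 2: extension along rays.* Define

$$t(x)=1+\frac{e_0^Tx}{H},\qquad \xi(x)=x^*+\frac{x-x^*}{t(x)}\quad\text{when }t(x)>0.$$

Thus $\xi(x)$ is the point at which the ray from $x^*$ through $x$ meets $V$.

Fix a smooth radial function $\chi$ with values in $[0,1]$, equal to one near the origin and supported in the open ball of radius $1/2$. Its radial profile is chosen independently of $n$. Fix also a smooth nondecreasing function $\vartheta:\mathbb R\to[-1,1]$ with $\vartheta(0)=0$, $\vartheta'(0)=1$, and $\vartheta'=0$ outside $[-1,1]$. Let

$$\varphi(t)=t^\gamma(3t^2-2t^3)\quad(0\le t\le1),\qquad \varphi(t)=t^\gamma\quad(t\ge1).$$

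Then $\varphi(1)=1$, $\varphi'(1)=\gamma$, and $t\varphi'(t)\ge\gamma\varphi(t)$. Also, $\varphi=O(t^2)$, $\varphi'=O(t)$, and $\varphi'$ has Lipschitz constant $O(1)$.

By (26), the numbers

$$\kappa_i=\frac{g_i^T(x_i-x^*)-\gamma(C_2D+f_i)}{H}$$

lie in $(0,2]$. For $t(x)>0$, set

$$\Psi(x)=C_2D+h(\xi(x))+\vartheta(e_0^Tx)\sum_i\kappa_i\chi(\xi(x)-x_i),\qquad F(x)=\varphi(t(x))\Psi(x). \tag{28}$$

Set $F(x)=0$ for $t(x)\le0$. At most one term of the sum is nonzero at any point. Hence (27) gives $\Psi\ge0$, so $F\ge0=F(x^*)$.

Along a ray from $x^*$ with $t>0$, the point $\xi$ is constant and $\Psi$ is nondecreasing. Therefore

$$\nabla F(x)^T(x-x^*)\ge t\varphi'(t)\Psi(x)\ge\gamma F(x). \tag{29}$$

At $x_i$ we have $F(x_i)=C_2D+f_i$. The derivative of $F$ there in a direction $u\in V$ is $g_i^Tu$. Its derivative in the direction $x_i-x^*$ is

$$\gamma(C_2D+f_i)+H\kappa_i=g_i^T(x_i-x^*).$$

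These directions span $\mathbb R^n$, so $\nabla F(x_i)=g_i$.

*Part 3: smoothness.* The function $\Psi$ is constant where $\|\xi-x^*\|>3H$. Elsewhere, the formula

$$\xi'(x)u=\frac1t\left(u-\frac{e_0^Tu}{H}(\xi-x^*)\right)$$

gives $\|\xi'\|\le4/t$ and $\|\xi''\|\le8/(Ht^2)$. The derivatives of $\vartheta(e_0^Tx)$ vanish unless $|t-1|\le1/H\le1/2$.

By (27) and $H\ge\sqrt D$, it follows that $\Psi=O(D)$, that $\nabla\Psi=O(\sqrt D/t)$, and that $\nabla\Psi$ has local Lipschitz constant $O(t^{-2})$. By the product rule, $\nabla F$ has Lipschitz constant

$$O\left(\frac D{H^2}+\frac{\sqrt D}{H}+1\right)=O(1)$$

on the half-space $t>0$. Both $F/t$ and $\nabla F$ tend uniformly to zero as $t\downarrow0$. Thus $F$ is continuously differentiable on $\mathbb R^n$, the same Lipschitz bound holds there, and $\nabla F(x)^T(x-x^*)\ge\gamma F(x)$ everywhere.

*Part 4: final adjustments.* Let $A_i$ be the affine function tangent to $F$ at $x_i$. For small $\zeta>0$, replace $F$ by

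$$\widehat F(x)=F(x)+\sum_i\chi\left(\frac{x-x_i}{\zeta}\right)(A_i(x)-F(x)).$$

The added term has size $O(\zeta^2)$. Its gradient has size $O(\zeta)$ and Lipschitz constant $O(1)$. At $x_i$, both $F>0$ and $\nabla F^T(x_i-x^*)>\gamma F$ hold strictly. Nonnegativity and the quasar-convexity inequality therefore persist for small $\zeta$.

Finally, put

$$f(x)=\widehat F(x)+\tfrac12\max\{\|x-x^*\|-3H,0\}^2-C_2D.$$

The middle term is convex, has a 1-Lipschitz gradient, and vanishes near $x^*$ and near every $x_i$. Hence (A2), (A3), and the interpolation property hold. If $f(x)\le f(x_0)=0$, then $\|x-x^*\|\le3H+\sqrt{2C_2D}\le4H$, which is (A1). □

**Theorem 9.** *There is an absolute constant $c>0$ with the following property. Let $L,R>0$, $0<\gamma\le1$, $0<\rho<\sigma<1$, $N\ge N_0(\rho,\sigma,\gamma)$, and $n\ge2N+3$. For every direction rule, there are a function satisfying (A1)–(A3) and step sizes satisfying the strong Wolfe conditions (4) such that*

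$$f_N-f^*\ge c\Phi_N. \tag{30}$$

*Proof.* We construct an example for particular values of $L$ and $R$ that are fixed before the rule is consulted. Rescaling the variable and the function then gives arbitrary $L$ and $R$. It preserves (4), (6), the class of direction rules, and the ratio $(f_N-f^*)/(LR^2)$. Below, "for large $N$" refers to a threshold depending only on $\rho,\sigma,\gamma$.

*Part 1: the answers given to the rule.* Set

$$m_0=\left\lceil\frac1\lambda\right\rceil,\qquad \ell=\left\lceil\frac{\ln N}{12\lambda}\right\rceil,\qquad \eta=N^{-1/3}.$$

Then $\ell\ge m_0$ for large $N$, and

$$\sigma^{m_0-1}>\tfrac13,\qquad \eta\sigma^{\ell-1}\ge N^{-5/12}. \tag{31}$$

Fix a unit vector $v$. The gradients will come in series of two kinds:

$$\text{large: } e,\ \sigma e,\ \ldots,\ \sigma^{m_0-1}e;\qquad \text{small: } \eta v,\ \sigma\eta v,\ \ldots,\ \sigma^{\ell-1}\eta v.$$

Each large series uses a new unit vector $e$. It is orthogonal to $v$, to the vectors of the earlier large series, and to all directions chosen so far.

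Start with $x_0=0$, $f_0=0$, and a large series. At $x_k$, show the rule the germ of $f_k+g_k^T(x-x_k)$, and let $u_k=d_k/\|d_k\|$. There are two cases.

(a) If $g_k$ belongs to a large series and $\sigma|g_k^Tu_k|\ge\eta$, declare the step short. Abandon the series and begin a small one with $g_{k+1}=\eta v$.

(b) Otherwise, declare the step free. If the current series has another member, put $g_{k+1}=\sigma g_k$. If it does not, begin a new large series.

No two short steps are consecutive. Choose the step lengths by Lemma 6, and put

$$f_{k+1}=f_k+\rho g_k^Ts_k. \tag{32}$$

The first inequality in (4) holds with equality. The second holds in case (a) because $|g_{k+1}^Tu_k|\le\eta$. It holds in case (b) because $g_{k+1}^Tu_k$ equals either $\sigma g_k^Tu_k$ or zero. Since $\|g_k\|\le1$, conditions (25) follow from (23) and (32).

*Part 2: counting.* Every free step has $|g_k^Tu_k|\le\eta/\sigma$. By (23),

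$$S:=\sum_{k\text{ free}}|g_k^Ts_k|\le\frac{C_1}{\sigma}N^{11/12}. \tag{33}$$

Two short steps are separated by at least $\ell$ other steps, and each has $|g_k^Ts_k|\le1$. Hence, for large $N$,

$$f_0-f_N\le\rho\left(\frac N\ell+1+S\right)\le D:=\frac{2\rho N}{\ell}. \tag{34}$$

A large series is either completed or followed by a small series, unless the run ends first. The beginnings of two large series are thus at least $m_0$ steps apart. If their vectors are $e_1,\ldots,e_q$, then $q\le N/m_0+1\le2N/m_0$.

*Part 3: the minimizer.* Since $n\ge2N+3$, there is a unit vector $e_0$ orthogonal to $v$, to $e_1,\ldots,e_q$, and to $u_0,\ldots,u_{N-1}$. All the iterates and gradients lie in $e_0^\perp$. Define

$$B=12\gamma C_2D,\qquad H=B\sqrt{\frac{2N}{m_0}},\qquad x^*=-He_0-Hv-B\sum_{j=1}^qe_j. \tag{35}$$

For fixed $\rho,\sigma,\gamma$, the numbers $B$ and $D$ have order $N/\ln N$, and $H$ has order $N^{3/2}/\ln N$. Thus, for large $N$,

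$$D\ge1,\qquad H^2\ge2C_2D,\qquad 3S\le\frac B2,\qquad \|x_i\|\le C_1N^{5/4}\le\frac H4.$$

Since $\|x^*\|\le\sqrt3H$, we have $\|x_i-x^*\|\le2H$. It remains to check the last condition in (26).

Suppose that $g_i$ belongs to the large series with vector $e_j$. The first iterate of that series is orthogonal to $e_j$, and all steps from it to $x_i$ are free. By (31), these steps satisfy $|e_j^Ts_k|\le3|g_k^Ts_k|$. Hence $|e_j^Tx_i|\le3S\le B/2$, and

$$g_i^T(x_i-x^*)\ge\frac13\cdot\frac B2=2\gamma C_2D.$$

If $g_i$ belongs to a small series, then (31) gives, for large $N$,

$$g_i^T(x_i-x^*)\ge N^{-5/12}\cdot\frac{3H}{4}\ge B\ge2\gamma C_2D.$$

*Part 4: the error.* Lemma 8 now supplies a function with $L=C_3$ and $R=4H$ whose germs are exactly those shown to the rule. Because the rule is deterministic, it chooses the same directions on this function. Moreover, $f_N-f^*\ge(C_2-1)D\ge D$. By (34) and (35),

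$$\frac{f_N-f^*}{LR^2}\ge\frac{D}{16C_3H^2}=c'\,\frac{m_0\ell}{\gamma^2\rho N^2}, \tag{36}$$

where $c'>0$ is absolute. Finally, $\ell\ge(\ln N)/(12\lambda)$, and $1/\sigma\ge1+\lambda$ gives $1/(1-\sigma)\le1+1/\lambda\le2m_0$. Substitution in (36) proves (30). □

### 3.3. Discussion

Let $\mathcal E_N$ be the infimum, over all direction rules, of the worst-case value of $f_N-f^*$. The worst case is taken over all dimensions, all problems satisfying (A1)–(A3), and all admissible step sizes. Since (4) implies (3), Theorems 4 and 9 give the following result.

**Corollary 10.** *For $N\ge N_0(\rho,\sigma,\gamma)$,*

$$c\Phi_N\le\mathcal E_N\le C\Phi_N,$$

*where $c$ and $C$ are absolute. This holds whether the admissible steps are defined by (3) or by (4), and Algorithm T attains the upper bound.*

For fixed parameters and $\epsilon\to0$, the optimal number of iterations needed to reach $f_N-f^*\le\epsilon$ therefore has order

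$$\frac1\gamma\sqrt{\frac{(LR^2/\epsilon)\ln(LR^2/\epsilon)}{\rho(1-\sigma)\ln(1/\sigma)}}. \tag{37}$$

The two Wolfe constants enter differently. The coefficient in (37) grows like $\rho^{-1/2}$ for small $\rho$ and like $(1-\sigma)^{-1}$ for $\sigma$ near one.

The logarithm comes from the line search and not from the function class. To see this, run Algorithm T with $\alpha_k$ a global minimizer along the search ray, and use $m=1$, $T=2$, and $\rho=2/3$ in (11). By (14) and (A2), each one-step phase decreases $f$ by at least $\Gamma^2/(18L)$, so the conclusion of Lemma 2 holds. After an aiming step, $g_{k+1}^T(x_{k+1}-z)=0$, so a cut follows at once. Every run thus has length one and is of type (a) or (b), and (21) remains valid. The proof of Theorem 4 then gives $f_N-f^*=O(LR^2/(\gamma^2N^2))$.

The results have several limits. They count iterations, not trial evaluations inside the line search. The lower bound concerns guarantees that hold for every Wolfe step, so it does not restrict a method that selects particular steps. It is not claimed for randomized rules or for the subclass of convex functions. Algorithm T uses $L$, $R$, and $\gamma$, does not reduce to HS on quadratics, and has not been tested numerically.

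## 4. Conclusion

We have determined, up to absolute constants and for large $N$, the best dimension-independent error bound that a deterministic direction rule can guarantee under the Wolfe conditions on smooth quasar-convex functions with a bounded initial level set. The bound has order $(\ln N)/N^2$, with sharp dependence on $\rho$, $\sigma$, and $\gamma$, whereas exact line minimization allows $O(1/N^2)$. A three-term recursion with $g_k^Td_k=-\|g_k\|^2$ attains it. In this setting, further terms, full memory, higher derivatives, and the strong Wolfe conditions can improve the guarantee by at most a constant factor.

## Data Availability

The results are theoretical and involve no data.
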